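\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\algA}{\mathbf{A}}
\newcommand{\algB}{\mathbf{B}}
\newcommand{\algD}{\mathbf{D}}
\newcommand{\algR}{\mathbf{R}}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\HS}{HS}
\DeclareMathOperator{\HSP}{HSP}
\DeclareMathOperator{\proj}{proj}

\title{A short proof of polynomial definability for finite algebras\\ with few subpowers in residually finite varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

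\maketitle

\begin{abstract}
\emph{Primitive positive (pp-) formulas} are built from atomic formulas by conjunction and existential quantification. Bul\'in and Kompatscher proved that if a finite algebra has a $k$-edge term and generates a residually finite variety, then its $n$-ary invariant relations have pp-definitions of length $O(n^{\max(2,k-1)})$ over a fixed finite set of invariant relations. Their proof relies on the structure theory of critical relations and on compact representations. We give a short proof of the same theorem, with the same bound, that uses neither. The defining formula is read off the congruence lattice of the relation itself. Apart from textbook universal algebra, the proof is self-contained.
\end{abstract}

\section{Introduction}

A finite set $\Gamma$ of relations on a finite domain, called a \emph{constraint language}, determines the constraint satisfaction problem $\CSP(\Gamma)$: decide whether a given conjunction of atomic formulas over $\Gamma$ is satisfiable. Up to logspace reductions, this problem depends only on the relations that are \emph{pp-definable} from $\Gamma$. These are the invariant relations, or \emph{subpowers}, of a finite algebra, the polymorphism algebra of $\Gamma$; see the survey~\cite{BKW}.

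The language has \emph{few subpowers} if the logarithm of the number of its $n$-ary pp-definable relations is polynomially bounded in $n$. This happens exactly when the polymorphism algebra has a \emph{$k$-edge term} for some $k\geq 2$, and it makes $\CSP(\Gamma)$ tractable~\cite{BIMMVW,IMMVW}. Counting formulas shows that $\Gamma$ has few subpowers whenever it has \emph{short pp-definitions}, that is, definitions of length polynomial in the arity. Bul\'in and Kompatscher proposed that the converse holds too.

\begin{conjecture}[{\cite[Conjecture 1.1]{BK}}]\label{conjecture}
Every constraint language with few subpowers has short pp-definitions.
\end{conjecture}

The Boolean case goes back to Lagerkvist and Wahlstr\"om~\cite{LW}, and the near-unanimity case follows from the Baker--Pixley theorem~\cite{BP}. The main theorem of Bul\'in and Kompatscher \cite[Theorem 4.6]{BK} (see \cite{BKconf} for the conference version) gives definitions of length $O(n^{\max(2,k-1)})$ for every finite algebra that has a $k$-edge term and generates a \emph{residually finite} variety. From it they deduce the conjecture for three-element domains. More recently, Kalampakas~\cite{Kal} constructed explicit quadratic definitions for a particular family of algebras with a $3$-edge term.

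The only earlier proof of the general theorem that we know of is the original one. Like the work of Bulatov, Mayr and Szendrei on subpower membership~\cite{BMS}, it builds on the structure theory of Kearnes and Szendrei~\cite{KS}. A relation is split into critical relations, and those of large arity have the parallelogram property by~\cite{KS}. Their number is bounded using the theorem that compact representations generate~\cite{BIMMVW}. Each of them is then reduced, and decomposed by an analysis of its linkedness congruences. Finally, two transfer lemmas carry the result from a multi-sorted language back to the original algebra.

In this paper we reprove the theorem, as Theorem~\ref{theorem:main}, without this machinery. We regard an $n$-ary relation $R$ as an algebra, let $\eta_i$ be the kernel of its $i$th coordinate projection, and consider the single congruence
\[
\theta=(\eta_1\wedge\dots\wedge\eta_{n-1})\vee\eta_n .
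\]
A Chinese remainder lemma shows that membership in $R$ is determined by the projection to the first $n-1$ coordinates, the projections to fewer than $k$ coordinates, and one condition modulo $\theta$. The modular law lets us check that condition by reading the coordinates from left to right, remembering only an element of a subdirectly irreducible quotient of $R$, in a bounded number of passes. Residual finiteness bounds this memory, so each pass is a pp-formula of linear length. Induction on $n$ finishes the proof.

The idea of a chain of constraints whose auxiliary variables range over subdirectly irreducible algebras is due to Bul\'in and Kompatscher. Our contribution is a direct way of obtaining such chains for an arbitrary invariant relation. The three lemmas that we use for this are known results or variants of known results. We credit each where it appears and prove all three in full.

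\subsection*{Organization of the paper}

Section~\ref{section:preliminaries} fixes the terminology. Section~\ref{section:tools} contains the three lemmas, and Section~\ref{section:main} the proof of the theorem. Section~\ref{section:discussion} records what the argument gives without residual finiteness.

\section{Preliminaries}\label{section:preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\proj_I R$ for the projection of $R\subseteq A^n$ to the coordinates in $I\subseteq[n]$. The facts from universal algebra recalled below can be found in~\cite{BS}.

\subsection{Short definitions}

A \emph{pp-formula} over $\Gamma$ is built from atomic formulas (\emph{atoms}) in $\Gamma\cup\{=\}$ using $\wedge$ and $\exists$. Its \emph{length} is its number of symbols, with each variable counted as one symbol, as in the bounds of~\cite{BK}. If $\Gamma$ is fixed and finite, and every quantified variable occurs in an atom, then the length is at most a constant times the number of atoms.

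For an algebra $\algA$, we write $R\leq\algA^n$ if $R\subseteq A^n$ is \emph{invariant}, that is, closed under the operations of $\algA$ applied coordinatewise. A nonempty such $R$ is the universe of an algebra $\algR$. The set $\Inv(\algA)$ of all invariant relations is closed under pp-definitions.

\begin{definition}[\cite{BK}]
A finite algebra $\algA$ has \emph{pp-definitions of length $O(f(n))$} if there is a finite $\Gamma\subseteq\Inv(\algA)$ such that every $R\leq\algA^n$ is defined by a pp-formula over $\Gamma$ of length $O(f(n))$.
\end{definition}

The same bound then holds over any other finite language that pp-defines all of $\Inv(\algA)$, since each relation of $\Gamma$ can be replaced by a fixed definition.

\subsection{Edge terms}

Let $k\geq2$. A \emph{$k$-edge term} of $\algA$ is a term $e$ of arity $k+1$ for which $\algA$ satisfies
\begin{align}
e(y,y,x,x,\dots,x)&\approx x, \tag{E1}\label{E1}\\
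e(y,x,y,x,\dots,x)&\approx x, \tag{E2}\label{E2}\\
e(x,\dots,x,y,x,\dots,x)&\approx x \quad\text{with $y$ in any one of the positions $4,\dots,k+1$.} \tag{E3}\label{E3}
\end{align}
In particular $e$ is idempotent, that is, $e(x,\dots,x)\approx x$. These identities hold in every subpower of $\algA$.

\subsection{Congruences and residual finiteness}\label{section:rf}

The congruences of an algebra $\algB$ form a lattice $\Con(\algB)$, in which the meet is the intersection and the join is the transitive closure of the union. The top element, which is also the empty meet, is denoted by $1$. We write $a\equiv_\alpha b$ for $(a,b)\in\alpha$, and $a/\alpha$ for the class of $a$. A \emph{unary polynomial} is a map obtained from a term by substituting elements of $B$ for all but one of its variables. Unary polynomials preserve every reflexive invariant binary relation, and so every congruence.

A lattice is \emph{modular} if $\gamma\leq\alpha$ implies $\alpha\wedge(\beta\vee\gamma)=(\alpha\wedge\beta)\vee\gamma$. We call $\beta$ \emph{irreducible} if $\beta=\mu\wedge\nu$ implies $\beta\in\{\mu,\nu\}$; note that this includes $\beta=1$. In a finite lattice, each element is the meet of the irreducible elements above it. If $\algB$ is finite, then $\beta\in\Con(\algB)$ is irreducible exactly when $\algB/\beta$ is subdirectly irreducible or has one element.

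Let $\algA$ be finite. The variety $\HSP(\algA)$ that it generates is \emph{residually finite} if its subdirectly irreducible members are finite and fall into finitely many isomorphism types. In that case there is an $\ell\geq1$ such that
\begin{equation}\label{eq:ell}
\text{every subdirectly irreducible member of $\HSP(\algA)$ lies in $\HS(\algA^\ell)$,}
\end{equation}
that is, it is a homomorphic image of a subalgebra of $\algA^\ell$. Indeed, if $c\geq 1$ bounds their sizes, then they are all images of the free algebra on $c$ generators, which is a subalgebra of $\algA^{|A|^c}$.

\section{Universal-algebraic tools}\label{section:tools}

\subsection{A Chinese remainder lemma}

For $k=2$ the next lemma is Mal'tsev's theorem that congruences permute. For larger $k$ it has a local hypothesis in the style of Baker and Pixley~\cite{BP}. It takes the place of the results of~\cite{KS}, to which it is closely related. The nested use of $e$ in its proof is adapted from the proof that compact representations generate; see \cite{BIMMVW} and \cite[Section 2.2]{Brady}.

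\begin{lemma}\label{lemma:crt}
Let $\algB$ be an algebra with a $k$-edge term, let $\eta_1,\dots,\eta_m,\eta\in\Con(\algB)$, and put $\alpha=\eta_1\wedge\dots\wedge\eta_m$. Let $(r,s)\in\alpha\vee\eta$. If the system
\[
t\equiv_{\eta_i}r\quad(i\in I),\qquad t\equiv_\eta s
\]
has a solution $t\in B$ for every $I\subseteq[m]$ with $|I|\leq k-2$, then it has a solution for $I=[m]$.
\end{lemma}

\begin{proof}
We use induction on $m$. For $m\leq k-2$ there is nothing to prove, so let $m\geq k-1$. Omitting one $\eta_j$ can only enlarge $\alpha$. Hence, by induction, there are $v_1,\dots,v_{k-1}\in B$ with
\begin{equation}\label{eq:v}
v_j\equiv_{\eta_i}r\quad(i\in[m]\setminus\{j\}),\qquad v_j\equiv_\eta s.
\end{equation}

Call a sequence a \emph{path} if any two consecutive entries are related by $\alpha$ or by $\eta$. Since $(r,s)\in\alpha\vee\eta$, there is a path $u_0,\dots,u_d$ that starts in $r/\alpha$ and ends in $s/\eta$. Choose one with $d$ minimal. If $d=0$, then $u_0$ is the required solution, so suppose that $d>0$. As \eqref{eq:v} depends only on the classes $r/\alpha$ and $s/\eta$, we may assume that $u_0=r$ and $u_d=s$. By minimality $u_1\notin r/\alpha$, and so $u_1\equiv_\eta r$. Define
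\begin{align*}
w&=e(v_1,r,v_1,v_2,\dots,v_{k-1}),\\
g(x)&=e\bigl(e(s,x,v_1,\dots,v_1),\,v_1,\,w,\,v_2,\dots,v_{k-1}\bigr).
\end{align*}

We have $w\equiv_{\eta_i}r$ for every $i\in[m]$. This follows from \eqref{eq:v}, using \eqref{E2} if $i=1$, \eqref{E3} if $2\leq i\leq k-1$, and idempotence if $i\geq k$. Next, \eqref{E1} gives $g(s)=e(v_1,v_1,w,v_2,\dots,v_{k-1})$. The same three cases, with \eqref{E1} in place of \eqref{E2}, show that $g(s)\equiv_\alpha r$.

Modulo $\eta$, both $w$ and $e(s,u_1,v_1,\dots,v_1)$ are congruent to $e(s,r,s,\dots,s)$. Therefore
\[
g(u_1)\equiv_\eta e(w,s,w,s,\dots,s)=s
\]
by \eqref{E2}. Since $g$ is a unary polynomial, $g(u_d),g(u_{d-1}),\dots,g(u_1)$ is a path. It leads from $r/\alpha$ to $s/\eta$ in $d-1$ steps, a contradiction.
\end{proof}

\subsection{Modularity}

The following fact is well known \cite[Theorem 4.2]{BIMMVW}; see also~\cite{DKS}. We include a direct proof. Its use of the relation $\tau$ is modelled on the tolerance intersection property (see~\cite{CHL}), and its last step is J\'onsson's argument for distributivity~\cite{Jon}.

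\begin{lemma}\label{lemma:modular}
If $\algB$ has a $k$-edge term, then $\Con(\algB)$ is modular.
\end{lemma}

\begin{proof}
Let $\alpha,\beta,\gamma$ be congruences with $\gamma\leq\alpha$. Replacing $\gamma$ by $(\alpha\wedge\beta)\vee\gamma$, we may assume that $\alpha\wedge\beta\leq\gamma\leq\alpha$, and we must show that $\alpha\wedge(\beta\vee\gamma)\leq\gamma$. The relation $\tau=\gamma\circ\beta\circ\gamma$ is reflexive, symmetric and invariant, and its transitive closure is $\beta\vee\gamma$. Moreover $\tau\cap\alpha\subseteq\gamma$: if $a\equiv_\gamma a'\equiv_\beta b'\equiv_\gamma b$ and $a\equiv_\alpha b$, then $(a',b')\in\alpha\wedge\beta\leq\gamma$.

Suppose that $a\equiv_\alpha b$ and $a=c_0\mathrel\tau c_1\mathrel\tau\cdots\mathrel\tau c_d=b$. We prove $a\equiv_\gamma b$ by induction on $d$, having just dealt with $d\leq1$. Let $d\geq2$ and $f(x)=e(a,x,a,\dots,a)$. Then $a\equiv_\alpha f(b)$, and by \eqref{E1}
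\[
a=e(c_1,c_1,a,\dots,a)\mathrel\tau f(c_2)\mathrel\tau\cdots\mathrel\tau f(c_d)=f(b).
\]
This chain has $d-1$ steps, so $a\equiv_\gamma f(b)$.

By \eqref{E2}, we get from $f(b)=e(a,b,a,a,\dots,a)$ to $b=e(a,b,a,b,\dots,b)$ by changing the arguments in positions $4,\dots,k+1$ from $a$ to $b$, one at a time. Each change replaces $p(a)$ by $p(b)$, where $p(x)=e(a,b,a,b,\dots,b,x,a,\dots,a)$. Since $a\equiv_\alpha b$, all values of $p$ lie in $a/\alpha$ by \eqref{E3}. Thus consecutive entries of $p(c_0),\dots,p(c_d)$ are related by $\tau\cap\alpha\subseteq\gamma$, and $p(a)\equiv_\gamma p(b)$. We conclude that $a\equiv_\gamma f(b)\equiv_\gamma b$.
\end{proof}

We need modularity only for the following variant of the classical Kurosh--Ore replacement property (for which see, e.g.,~\cite{Nation}). Its dual is familiar from the geometric description of modular lattices, cf.~\cite{FH}.

\begin{lemma}\label{lemma:replacement}
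In a finite modular lattice, let $\alpha\wedge\delta\leq\beta$ with $\beta$ irreducible. Then $\gamma\wedge\delta\leq\beta$ for some irreducible $\gamma\geq\alpha$.
\end{lemma}

\begin{proof}
Choose $\gamma\geq\alpha$ maximal with $\gamma\wedge\delta\leq\beta$. By modularity,
\[
\bigl(\gamma\vee(\beta\wedge\delta)\bigr)\wedge\delta=(\gamma\wedge\delta)\vee(\beta\wedge\delta)\leq\beta,
\]
so maximality gives $\beta\wedge\delta\leq\gamma$. Suppose that $\gamma=\mu\wedge\nu$, and put $\mu'=\mu\wedge\delta$ and $\nu'=\nu\wedge\delta$. Since $\beta\wedge\delta\leq\nu'\leq\delta$, modularity gives $\delta\wedge(\beta\vee\nu')=\nu'$. Using modularity once more,
\[
(\beta\vee\mu')\wedge(\beta\vee\nu')
=\beta\vee\bigl(\mu\wedge\delta\wedge(\beta\vee\nu')\bigr)
=\beta\vee(\mu\wedge\nu')
=\beta\vee(\gamma\wedge\delta)=\beta .
\]
As $\beta$ is irreducible, $\mu'\leq\beta$ or $\nu'\leq\beta$. By maximality, $\mu=\gamma$ or $\nu=\gamma$.
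\end{proof}

\section{Main result}\label{section:main}

Throughout this section, $\algA$ is a finite algebra with a $k$-edge term. For $\ell\geq1$, let $\Gamma_\ell$ be the finite set of its invariant relations of arity at most $\max(k-1,2\ell+1)$. Given a nonempty $R\leq\algA^n$ with $n\geq2$, define congruences of $\algR$ by
\[
\eta_i=\{(\bar r,\bar s)\in R^2\mid r_i=s_i\},\qquad
\theta=(\eta_1\wedge\dots\wedge\eta_{n-1})\vee\eta_n .
\]
We first construct a formula which checks that the last entry of a tuple is consistent with the others, modulo one irreducible congruence above $\theta$.

\begin{lemma}\label{lemma:chain}
Let $R\leq\algA^n$ be nonempty, $n\geq2$, and suppose that all subdirectly irreducible quotients of $\algR$ lie in $\HS(\algA^\ell)$. For every irreducible $\beta\geq\theta$ in $\Con(\algR)$ there is a pp-formula $\phi_\beta(x_1,\dots,x_n)$ over $\Gamma_\ell$, with $n$ atoms, such that:
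\begin{enumerate}
\item[\textup{(i)}] every tuple of $R$ satisfies $\phi_\beta$;
\item[\textup{(ii)}] if $\bar r,\bar s\in R$ and $(r_1,\dots,r_{n-1},s_n)$ satisfies $\phi_\beta$, then $\bar r\equiv_\beta\bar s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose irreducible congruences $\gamma_0=1,\gamma_1,\dots,\gamma_{n-1}$ of $\algR$ such that
\begin{align}
\gamma_{j-1}\wedge\eta_j&\leq\gamma_j &&(1\leq j\leq n-1),\label{eq:step}\\
\gamma_j\wedge\eta_{j+1}\wedge\dots\wedge\eta_{n-1}&\leq\beta &&(0\leq j\leq n-1).\label{eq:rest}
\end{align}
For $j=0$, \eqref{eq:rest} holds because $\theta\leq\beta$. The lattice $\Con(\algR)$ is modular by Lemma~\ref{lemma:modular}. So, given $\gamma_{j-1}$, we obtain $\gamma_j$ from Lemma~\ref{lemma:replacement} with $\alpha=\gamma_{j-1}\wedge\eta_j$ and $\delta=\eta_{j+1}\wedge\dots\wedge\eta_{n-1}$. For $j=n-1$, \eqref{eq:rest} says that $\gamma_{n-1}\leq\beta$. We also put $\gamma_n=1$.

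Each $\algR/\gamma_j$ is subdirectly irreducible or has one element. Hence there are subalgebras $\algD_j\leq\algA^\ell$ and surjective homomorphisms $h_j\colon\algD_j\to\algR/\gamma_j$, for $0\leq j\leq n$. For $j\in[n]$ let
\[
T_j=\bigl\{(\bar y,t_j,\bar z)\bigm|(\bar y,\bar t,\bar z)\in D_{j-1}\times R\times D_j,\ \
h_{j-1}(\bar y)=\bar t/\gamma_{j-1},\ \ h_j(\bar z)=\bar t/\gamma_j\bigr\}.
\]
The two equations equate homomorphisms, so they define a subalgebra of $\algD_{j-1}\times\algR\times\algD_j$, and $T_j$ is a projection of it. Thus $T_j\leq\algA^{2\ell+1}$ and $T_j\in\Gamma_\ell$. Let $\phi_\beta$ be the formula
\[
\exists\bar y_0\dots\exists\bar y_n\ \bigwedge_{j=1}^n T_j(\bar y_{j-1},x_j,\bar y_j),
\]
where each $\bar y_j$ is an $\ell$-tuple of variables. A tuple $\bar t\in R$ satisfies $\phi_\beta$, as we see by choosing each $\bar y_j$ with $h_j(\bar y_j)=\bar t/\gamma_j$. This proves (i).

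For (ii), let $\bar y_0,\dots,\bar y_n$ witness that $(r_1,\dots,r_{n-1},s_n)$ satisfies $\phi_\beta$. We claim that $h_j(\bar y_j)=\bar r/\gamma_j$ for $0\leq j\leq n-1$. This is trivial for $j=0$. For $j\geq1$, take $\bar t\in R$ witnessing $(\bar y_{j-1},r_j,\bar y_j)\in T_j$. Then $t_j=r_j$, and $\bar t\equiv_{\gamma_{j-1}}\bar r$ by the claim for $j-1$. So \eqref{eq:step} gives $h_j(\bar y_j)=\bar t/\gamma_j=\bar r/\gamma_j$, as claimed.

Finally, take $\bar t\in R$ witnessing $(\bar y_{n-1},s_n,\bar y_n)\in T_n$. Then $\bar r\equiv_{\gamma_{n-1}}\bar t\equiv_{\eta_n}\bar s$. Both $\gamma_{n-1}$ and $\eta_n$ lie below $\beta$, so $\bar r\equiv_\beta\bar s$.
\end{proof}

\begin{example}
Let $\algA=(\mathbb Z_2;x+y+z)$ and let $R$ be given by $x_1+\dots+x_n=0$. Then $\theta=\eta_n$ is irreducible. For $\beta=\theta$ we can take $\gamma_j$ to be the kernel of $\bar t\mapsto t_1+\dots+t_j$. The formula $\phi_\beta$ then becomes the usual encoding of a linear equation by its partial sums.
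\end{example}

The theorem now follows by combining Lemmas~\ref{lemma:crt} and~\ref{lemma:chain}.

\begin{theorem}[{Bul\'in and Kompatscher \cite[Theorem 4.6]{BK}}]\label{theorem:main}
A finite algebra $\algA$ that has a $k$-edge term and generates a residually finite variety has pp-definitions of length $O(n^{\max(2,k-1)})$.
\end{theorem}

\begin{proof}
Fix $\ell$ as in \eqref{eq:ell}. We define every $R\leq\algA^n$ over $\Gamma_\ell$, by induction on $n$. If $n=1$ or $R=\emptyset$, the single atom $(\proj_{\{1\}}R)(x_1)$ suffices. Otherwise Lemma~\ref{lemma:chain} applies to $R$. Let $M$ be the set of irreducible congruences $\beta\geq\theta$ of $\algR$. We claim that $R$ is defined by
\begin{equation}\label{eq:definition}
(\proj_{[n-1]}R)(x_1,\dots,x_{n-1})\ \wedge
\bigwedge_{\substack{I\subseteq[n-1]\\ |I|\leq k-2}}(\proj_{I\cup\{n\}}R)\bigl((x_i)_{i\in I},x_n\bigr)\ \wedge
\bigwedge_{\beta\in M}\phi_\beta(x_1,\dots,x_n).
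\end{equation}

Every tuple of $R$ satisfies \eqref{eq:definition}, by Lemma~\ref{lemma:chain}(i). Conversely, let $\bar a$ satisfy \eqref{eq:definition}. The first conjunct and the conjunct for $I=\emptyset$ give $\bar r,\bar s\in R$ with $\bar a=(r_1,\dots,r_{n-1},s_n)$. By Lemma~\ref{lemma:chain}(ii),
\[
(\bar r,\bar s)\in\bigwedge M=\theta=(\eta_1\wedge\dots\wedge\eta_{n-1})\vee\eta_n .
\]
The conjunct for a set $I$ says that some $\bar t\in R$ satisfies $\bar t\equiv_{\eta_i}\bar r$ for all $i\in I$, and $\bar t\equiv_{\eta_n}\bar s$. So Lemma~\ref{lemma:crt}, applied to $\algR$ with $m=n-1$ and $\eta=\eta_n$, gives such a $\bar t\in R$ for $I=[n-1]$. This tuple is $\bar a$, which proves the claim.

Replace the first conjunct of \eqref{eq:definition} by the definition supplied by induction. The result is a pp-formula over $\Gamma_\ell$, and it remains to count its atoms. The second group of conjuncts consists of $O(n^{k-2})$ atoms, each of arity at most $k-1$. Every member of $M$ contains $\eta_n$, which has at most $|A|$ classes. Hence $|M|$ is at most the number of partitions of $A$, and the third group contributes $O(n)$ atoms. Summing over the steps of the induction gives $O(n^{k-1}+n^2)$ atoms, and so a formula of length $O(n^{\max(2,k-1)})$.
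\end{proof}

\section{Discussion}\label{section:discussion}

Residual finiteness was used only to find one $\ell$ for which Lemma~\ref{lemma:chain} applies to all relations. The hypothesis of that lemma passes from $R$ to its projections, because they are homomorphic images of $\algR$. The proof therefore gives the following for every finite algebra $\algA$ with a $k$-edge term. If $R\leq\algA^n$ is nonempty and all subdirectly irreducible quotients of $\algR$ lie in $\HS(\algA^\ell)$, then $R$ has a pp-definition with $O(n^{\max(2,k-1)})$ atoms, each an invariant relation of arity at most $\max(k-1,2\ell+1)$. The implied constant depends only on $|A|$ and $k$.

This does not settle Conjecture~\ref{conjecture}. Without residual finiteness, the required $\ell$ can grow with $n$, and the relations $T_j$ need no longer come from a fixed finite language.

\begin{thebibliography}{99}

\bibitem{BP}
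K.~A. Baker and A.~F. Pixley,
\emph{Polynomial interpolation and the Chinese remainder theorem for algebraic systems},
Math. Z., 143 (1975), pp.~165--174.

\bibitem{BKW}
L.~Barto, A.~Krokhin, and R.~Willard,
\emph{Polymorphisms, and how to use them},
in The Constraint Satisfaction Problem: Complexity and Approximability, Dagstuhl Follow-Ups 7, 2017, pp.~1--44.

\bibitem{BIMMVW}
J.~Berman, P.~Idziak, P.~Markovi\'c, R.~McKenzie, M.~Valeriote, and R.~Willard,
\emph{Varieties with few subalgebras of powers},
Trans. Amer. Math. Soc., 362 (2010), pp.~1445--1473.

\bibitem{Brady}
Z.~Brady,
\emph{Notes on CSPs and polymorphisms},
arXiv:2210.07383.

\bibitem{BMS}
A.~Bulatov, P.~Mayr, and \'A.~Szendrei,
\emph{The subpower membership problem for finite algebras with cube terms},
Log. Methods Comput. Sci., 15 (2019), no.~1.

\bibitem{BKconf}
J.~Bul\'in and M.~Kompatscher,
\emph{Short definitions in constraint languages},
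in MFCS 2023, LIPIcs 272, 2023, pp.~28:1--28:15.

\bibitem{BK}
J.~Bul\'in and M.~Kompatscher,
\emph{Polynomial definability in constraint languages with few subpowers},
arXiv:2305.01984.

\bibitem{BS}
S.~Burris and H.~P. Sankappanavar,
\emph{A Course in Universal Algebra},
Springer, 1981.

\bibitem{CHL}
G.~Cz\'edli, E.~K. Horv\'ath, and P.~Lipparini,
\emph{Optimal Mal'tsev conditions for congruence modular varieties},
Algebra Universalis, 53 (2005), pp.~267--279.

\bibitem{DKS}
T.~Dent, K.~A. Kearnes, and \'A.~Szendrei,
\emph{An easy test for congruence modularity},
Algebra Universalis, 67 (2012), pp.~375--392.

\bibitem{FH}
U.~Faigle and C.~Herrmann,
\emph{Projective geometry on partially ordered sets},
Trans. Amer. Math. Soc., 266 (1981), pp.~319--332.

\bibitem{IMMVW}
P.~Idziak, P.~Markovi\'c, R.~McKenzie, M.~Valeriote, and R.~Willard,
\emph{Tractability and learnability arising from algebras with few subpowers},
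SIAM J. Comput., 39 (2010), pp.~3023--3037.

\bibitem{Jon}
B.~J\'onsson,
\emph{Algebras whose congruence lattices are distributive},
Math. Scand., 21 (1967), pp.~110--121.

\bibitem{Kal}
A.~Kalampakas,
\emph{Automatic constraints with few subpowers and graphoid recognition},
arXiv:2609.07891.

\bibitem{KS}
K.~A. Kearnes and \'A.~Szendrei,
\emph{Clones of algebras with parallelogram terms},
Internat. J. Algebra Comput., 22 (2012), 1250005.

\bibitem{LW}
V.~Lagerkvist and M.~Wahlstr\"om,
\emph{Polynomially closed co-clones},
in Proc. 44th IEEE International Symposium on Multiple-Valued Logic, 2014, pp.~85--90.

\bibitem{Nation}
J.~B. Nation,
\emph{Notes on Lattice Theory},
lecture notes, University of Hawaii.

\end{thebibliography}

\end{document}
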